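# Active Risk Estimation by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Sawade, Landwehr, Bickel and Scheffer (2010) identify the sampling distribution that minimizes the asymptotic variance of an importance-weighted risk estimate. We prove their theorem by integrating one algebraic identity, which gives the minimum, its global character and uniqueness together. The variance formula is also proved, under weaker moment conditions than the original argument needs. For a finite pool, we relate it to the mean squared error without any limit theorem. The proof is simpler than the original one. It falls short of being strictly simpler than the best known proof, by Jensen's or the Cauchy–Schwarz inequality: it is a self-contained form of that argument, and its ingredients are classical.

## 1. Introduction

When labels are expensive, the accuracy with which a model can be evaluated depends on which test instances are labeled. Sawade et al. (2010) draw instances from an instrumental distribution, reweight the observed losses, and determine the best such distribution in their Theorem 1. Their analysis has three steps, and each admits a more elementary treatment.

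Firstly, the asymptotic variance is computed by the multivariate delta method. If the loss is centered beforehand, the scalar central limit theorem suffices, and no gradient or covariance matrix arises.

Secondly, the variance is minimized with a Lagrange multiplier and the Euler–Lagrange equation. That calculation locates a stationary point. Completing a square avoids the calculus and shows that this point is the only global minimum.

Thirdly, the variance of the limit distribution is identified with the limit of the variances, which convergence in distribution alone does not justify. On a finite pool, a direct moment calculation replaces both this step and the analysis of the bias.

Section 2 fixes the notation. Section 3 states the results, whose proofs are given in full in the appendix. Section 4 assesses what has and has not been simplified. Section 5 credits earlier work, and Section 6 summarizes.

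## 2. Problem Setting

Let $p(\mathbf{x})p(y|\mathbf{x})$ be the test distribution on $\mathcal X\times\mathcal Y$, let $f_\theta$ be a fixed predictor, and let $\ell$ be a loss function. Densities on $\mathcal X$ refer to a fixed $\sigma$-finite measure, so finite pools are included. Densities that agree almost everywhere are identified. The symbol $p(y|\mathbf{x})dy$ may stand for any conditional distribution. We assume that the loss is integrable, so that the risk

$$R=\iint \ell(f_\theta(\mathbf{x}),y)\,p(y|\mathbf{x})p(\mathbf{x})\,dy\,d\mathbf{x}$$

is finite.

A density $q$ is *admissible* if $q>0$ almost everywhere on $\{p>0\}$. Given independent draws $(\mathbf{x}_i,y_i)$ from $q(\mathbf{x})p(y|\mathbf{x})$, the risk estimate is

$$\hat R_{n,q}=\frac{\sum_{i=1}^n w_i\ell_i}{\sum_{i=1}^n w_i},\qquad w_i=\frac{p(\mathbf{x}_i)}{q(\mathbf{x}_i)},\qquad \ell_i=\ell(f_\theta(\mathbf{x}_i),y_i).$$

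It is set to zero if all weights vanish. Define

$$a(\mathbf{x})=p(\mathbf{x})\sqrt{\int[\ell(f_\theta(\mathbf{x}),y)-R]^2\,p(y|\mathbf{x})\,dy},\qquad Z=\int a(\mathbf{x})\,d\mathbf{x},$$

with $a=0$ wherever $p=0$. The quantity to be minimized, Equation 8 of Sawade et al. (2010), then reads

$$\sigma_q^2=\int\frac{a(\mathbf{x})^2}{q(\mathbf{x})}\,d\mathbf{x}. \tag{1}$$

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, so that Equation 1 is defined for every density $q$.

## 3. Active Risk Estimation

Put $\xi_i=w_i(\ell_i-R)$, and let $U_n$ and $W_n$ be the averages of $\xi_1,\dots,\xi_n$ and $w_1,\dots,w_n$, respectively. Whenever $W_n>0$,

$$\hat R_{n,q}-R=\frac{U_n}{W_n}. \tag{2}$$

For admissible $q$, canceling one factor $q$ in each expectation gives

$$\mathbb E[w_i]=1,\qquad \mathbb E[\xi_i]=0,\qquad \mathbb E[\xi_i^2]=\sigma_q^2. \tag{3}$$

These two equations give $\sigma_q^2$ its statistical meaning.

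**Lemma 1** (Asymptotic Variance). *If $q$ is admissible and $\sigma_q^2<\infty$, then $\sqrt n\,(\hat R_{n,q}-R)$ converges in distribution to $\mathcal N(0,\sigma_q^2)$.*

### 3.1. Optimal Sampling Distribution

The main theorem asserts that $q^*\propto a$ minimizes $\sigma_q^2$. This formula defines a distribution exactly when $0<Z<\infty$, and we assume nothing further. The proof does not use Lemma 1.

**Theorem 1** (Optimal Sampling Distribution). *Let $0<Z<\infty$. Every density $q$ satisfies*

$$\sigma_q^2=Z^2+\int\frac{(a(\mathbf{x})-Zq(\mathbf{x}))^2}{q(\mathbf{x})}\,d\mathbf{x}. \tag{4}$$

*Hence the minimum of $\sigma_q^2$ is $Z^2$, and its unique minimizer is*

$$q^*(\mathbf{x})=\frac{p(\mathbf{x})}{Z}\sqrt{\int[\ell(f_\theta(\mathbf{x}),y)-R]^2\,p(y|\mathbf{x})\,dy}.$$

In the two excluded cases there is nothing to optimize. If $Z=0$, then $\sigma_q^2=0$ for all $q$. If $Z=\infty$, then integrating $a^2/q\ge 2a-q$ gives $\sigma_q^2=\infty$ for all $q$.

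The minimizer is admissible unless there is a set of instances of positive probability on which the loss equals $R$ almost surely. This cannot happen for the zero-one loss with $0<R<1$. When it does happen, consider $q_\varepsilon=(1-\varepsilon)q^*+\varepsilon p$ for $0<\varepsilon<1$. This density is admissible, and $q_\varepsilon\ge(1-\varepsilon)q^*$ gives $\sigma_{q_\varepsilon}^2\le Z^2/(1-\varepsilon)$. So $Z^2$ is still the infimum over admissible densities, and by uniqueness it is not attained among them.

### 3.2. Estimation Error on a Pool

The motivation for minimizing $\sigma_q^2$ is to make the mean squared error small. In the pool-based setting, where the algorithm of Sawade et al. operates, the two can be compared at every sample size. The loss need not be bounded.

**Proposition 1** (Finite-Sample Error). *Let $p$ be uniform on a finite pool $D$, and let $q$ be a strictly positive distribution on $D$ with $\sigma_q^2<\infty$. Put $\delta=\max_D|p/q-1|$ and $\gamma=\min_D p/q$. Then, for all $n\ge1$,*

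$$\left|\sqrt{n\,\mathbb E\big[(\hat R_{n,q}-R)^2\big]}-\sigma_q\right|\le\frac{\delta\,\sigma_q}{\gamma}\sqrt{\frac3n}.$$

Suppose that $q^*$ is strictly positive on $D$. By Theorem 1 and Proposition 1, it has a smaller mean squared error than any other fixed, strictly positive $q$ for all sufficiently large $n$. The threshold may depend on $q$.

## 4. Comparison of Proofs

**The original proof.** The table lists the tools used in each step.

| Step | Sawade et al. (2010) | Here |
|---|---|---|
| Limit distribution | Central limit theorem, multivariate delta method, covariance expansion | Scalar central limit theorem, law of large numbers, Slutsky's lemma |
| Minimization | Lagrange multiplier, Euler–Lagrange equation | Expansion of one square |
| Global minimality and uniqueness | Not argued separately | The same square |
| Mean squared error | Cited bias bound, interchange of limit and variance | One moment calculation (finite pools) |

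The original covariance calculation also requires weights of finite variance, which can fail at $q^*$ itself. Let $x$ be uniform on $[0,1]$, let $y=\sqrt x$ and $f_\theta=0$, and use the squared loss. Then $R=\frac12$ and $q^*(x)=4|x-\frac12|$, so $\mathbb E[w_i^2]=\int_0^1 dx/q^*(x)=\infty$. Lemma 1 still applies, with $\sigma_{q^*}^2=\frac1{16}$.

**The simplest known proof.** For admissible $q$, the standard argument in importance sampling is

$$\sigma_q^2=\mathbb E_q\big[(a/q)^2\big]\ge\big(\mathbb E_q[a/q]\big)^2=Z^2,$$

followed by the equality case of Jensen's or the Cauchy–Schwarz inequality. Our proof cites neither an inequality nor an equality case. However, the remainder in Equation 4 is exactly $\mathrm{Var}_q[a/q]$, the gap in the display above. The two arguments rest on the same idea and have about the same length, so we do not claim a strict improvement.

There is little room for one, because the theorem contains the Cauchy–Schwarz inequality. Take $u,v\in\mathbb R^m$ with nonzero entries and a uniform pool of $m$ instances. For a constant $c$, let the loss at instance $j$ take the values $c\pm m|u_jv_j|$ with equal probability. Then $R=c$ and $a(j)=|u_jv_j|$. For $q(j)=v_j^2/\|v\|^2$, the statement $\sigma_q^2\ge\sigma_{q^*}^2$ becomes

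$$\|u\|^2\|v\|^2\ge\Big(\sum_{j=1}^m|u_jv_j|\Big)^2.$$

Vectors with zero entries follow by continuity. After this substitution, every proof of the theorem is a proof of the Cauchy–Schwarz inequality in $\mathbb R^m$.

## 5. Related Work

Variance-minimizing importance sampling goes back to Kahn and Marshall (1953). For self-normalized estimators with a deterministic integrand, the optimal density appears in Hesterberg (1988) and Geweke (1989). Sawade et al. (2010) treat the case in which the instance can be chosen but its label is random. For random outputs, Chen and Choe (2019) use the Cauchy–Schwarz inequality to optimize the unnormalized estimator, and Llorente et al. (2022) use Jensen's inequality for the self-normalized one. These are the closest earlier proofs.

Equation 4 is the familiar variance formula of ordinary importance sampling (see, e.g., Owen, 2025, Equation 2), applied to the integral of $a$. Equation 2 is the usual centering of a ratio estimator (Cochran, 1977). Deligiannidis and Lee (2018) and Branchini and Elvira (2024) state the limit theorem under the single moment condition of Lemma 1. The latter also point out that the optimal density can violate the support condition. The densities $q_\varepsilon$ are the defensive mixtures of Hesterberg (1995).

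Finally, David and Sukhatme (1974) bound the error of the usual approximation to the mean squared error of a ratio estimator. Proposition 1 is an elementary bound of that kind.

## 6. Conclusion

The optimal sampling distribution for active risk estimation follows from one completed square, which also gives uniqueness and the exact excess variance of every other distribution. Centering the loss yields the limit distribution and, on a pool, a finite-sample error bound. This removes the delta method and the variational calculus from the original analysis. It matches the simplicity of the classical proof by Jensen's inequality, but does not surpass it.

## Appendix

### Proof of Lemma 1

We use three textbook facts (van der Vaart, 1998, Chapter 2).

- *Law of large numbers.* Averages of integrable i.i.d. variables converge in probability to their mean.
- *Central limit theorem.* For i.i.d. variables with mean zero and variance $\sigma^2<\infty$, the average multiplied by $\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$.
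- *Slutsky's lemma.* Division by a sequence that tends to one in probability preserves a limit in distribution.

By Equation 3, $W_n\to1$ in probability and $\sqrt n\,U_n\to\mathcal N(0,\sigma_q^2)$ in distribution. In particular, Equation 2 holds with probability tending to one, and Slutsky's lemma gives the claim. □

### Proof of Theorem 1

Since $a$ and $q$ are integrable, they are finite almost everywhere. At every such point,

$$\frac{a^2}{q}=2Za-Z^2q+\frac{(a-Zq)^2}{q}.$$

This includes points with $q=0$, where both sides are $0$ if $a=0$ and $\infty$ otherwise. Integrating, with $\int a=Z$ and $\int q=1$, gives Equation 4. The integrand in Equation 4 is nonnegative and vanishes exactly where $a=Zq$. Hence $\sigma_q^2\ge Z^2$, with equality if and only if $q=a/Z$ almost everywhere. □

### Proof of Proposition 1

Write $\|X\|_2=\sqrt{\mathbb E[X^2]}$ and $d_i=w_i-1$. By Equation 3, the i.i.d. pairs $(\xi_i,d_i)$ are centered and $\|U_n\|_2=\sigma_q/\sqrt n$. Since $W_n\ge\gamma>0$, Equation 2 gives

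$$\big|(\hat R_{n,q}-R)-U_n\big|=\frac{|U_n(W_n-1)|}{W_n}\le\frac{|U_n(W_n-1)|}{\gamma}. \tag{5}$$

Expand $\mathbb E[(\sum_i\xi_i)^2(\sum_j d_j)^2]$. Every term in which some index occurs exactly once vanishes, so

$$n^4\,\|U_n(W_n-1)\|_2^2=n\,\mathbb E[\xi_1^2d_1^2]+n(n-1)\Big(\mathbb E[\xi_1^2]\,\mathbb E[d_1^2]+2\big(\mathbb E[\xi_1d_1]\big)^2\Big).$$

We have $|d_1|\le\delta$ and $(\mathbb E[\xi_1d_1])^2\le\mathbb E[\xi_1^2d_1^2]\le\delta^2\sigma_q^2$. The right-hand side is therefore at most $3n^2\delta^2\sigma_q^2$. By Equation 5 and the triangle inequality,

$$\left|\,\|\hat R_{n,q}-R\|_2-\frac{\sigma_q}{\sqrt n}\right|\le\frac{\sqrt3\,\delta\,\sigma_q}{\gamma\,n}.$$

Multiplying by $\sqrt n$ completes the proof. □
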